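# The Price of History Independence without Fetch-and-Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bencivenga, Habashi, and Woelfel implemented LL/SC objects that preserve quiescent history independence (QHI) and have constant expected step complexity. Their algorithm uses fetch-and-add in addition to compare-and-swap (CAS), although ordinary LL/SC takes constant time from CAS alone. We prove that fetch-and-add cannot be dropped.

For $n$ processes using read, write, and CAS, the deterministic worst-case step complexity of QHI-preserving LL/SC is $\Theta(\log n)$. Las Vegas algorithms need $\Omega(\sqrt{\log\log n/\log\log\log n})$ expected steps against the weak adaptive adversary. Both lower bounds allow any number of base objects of any size.

We also prove three separations for other deterministic wait-free objects. A QHI two-word register built from CAS words of at least $\log n$ bits needs $\Omega(\log n/\log\log n)$ steps instead of $O(1)$. With read, write, and swap on unbounded registers, QHI-preserving single-writer ABA detection takes $\Theta(n)$ steps instead of $O(1)$. With the same three primitives, a QHI modular counter is impossible even for two processes.

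Conversely, every deterministic type has a wait-free QHI implementation with $O(\log n)$ steps per operation from sufficiently large CAS objects. As in earlier work, history independence refers to shared memory only.

## 1 Introduction

A CAS operation cannot tell whether an object has kept its value or has changed and then changed back. This is the ABA problem. Load-linked/store-conditional (LL/SC) avoids it, because a store fails whenever another store has succeeded since the caller's load. One can implement LL/SC from bounded CAS objects and registers with constant step complexity [4, 9, 16]. For this reason, the two primitives are often treated as interchangeable.

History independence requires that memory reveal only the current abstract state of a data structure [17, 18]. Attiya, Bender, Farach-Colton, Oshman, and Schiller [5] defined several concurrent versions. The weakest is *quiescent history independence* (QHI), which constrains memory only when no operation is pending. Their universal construction [5] and their hash table [6] both rely on LL/SC.

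Bencivenga, Habashi, and Woelfel [7] identified a still weaker property of LL/SC that suffices for QHI applications. An implementation is *QHI-preserving* if its memory is canonical whenever no operation is pending and all links have been given up. They achieved this with constant expected step complexity, using fetch-and-add (FADD) to recognize when the last process leaves. A later extension [8] also uses FADD.

We ask whether history independence itself creates the need for a primitive beyond CAS, and show that it does. To our knowledge, our results are the first to separate the asymptotic step complexity, and the computability, of wait-free objects with and without QHI.

In the following table, bounds are for deterministic wait-free algorithms unless marked otherwise. For objects with links, the last column refers to QHI-preserving implementations.

| Object | Primitives besides read and write | Ordinary | History-independent |
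|---|---|---|---|
| LL/SC | CAS, FADD | $O(1)$ | $O(1)$ expected [7] |
| LL/SC | CAS | $O(1)$ [16] | $\Theta(\log n)$; $\omega(1)$ expected |
| Single-writer two-word register | CAS on $\Theta(\log n)$-bit words | $O(1)$ [9] | $\Omega(\log n/\log\log n)$ |
| Single-writer ABA detection | swap (unbounded objects) | $O(1)$ [2] | $\Theta(n)$ |
| Modular counter | swap (unbounded objects) | $O(n)$ | impossible |

### 1.1 Lower Bounds

Our first result is a tradeoff for implementations from read, write, swap, and CAS. If clearing a link always takes at most $t$ steps, then an uncontended LL/SC pair accesses at least $(n-1)/3^t$ objects (Theorem 2). In [7], clearing a link takes constant worst-case time. Keeping that guarantee without FADD therefore raises the cost of an LL/SC pair to $\Omega(n)$.

One might instead allow every method to have only constant *expected* cost. Theorem 3 excludes this for read, write, and CAS, under the weak adaptive adversary of [7]. This adversary does not see a process's next operation, so it cannot force a CAS to fail. We therefore hide whole groups of successful steps whose effects cancel.

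The cost is not specific to objects with links. Attiya et al. [5] showed that a register cannot be built wait-free from smaller objects under *state* QHI, but can be under QHI with one reader. Theorem 8 shows that with many readers, the weaker requirement has a nearly logarithmic cost even when CAS is available.

Without CAS the cost is larger (Theorems 9 and 10). In particular, swap is universal for two processes [13], but it is not universal for two-process QHI implementations.

### 1.2 Upper Bounds

We give a deterministic QHI-preserving LL/SC object with $O(\log n)$ worst-case step complexity (Theorem 15). It uses $O(n)$ CAS objects and tags of $2\log n+O(1)$ bits. Unlike [7], it does not share this space among several LL/SC objects. It also keeps tag bookkeeping in private memory between calls.

The same mechanism gives a state QHI universal construction with $O(\log n)$ steps per operation (Theorem 16), which is optimal. We know of no sublinear step bound for the construction in [5], although its base objects are smaller than ours.

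### 1.3 Other Related Work

Buchbinder and Petrank [10] proved lower bounds for sequential history-independent heaps and queues. The concurrent impossibility theorems in [5, 6] concern notions stronger than QHI. For QHI, it is shown in [5] that the reader of a multi-valued register built from binary registers must write.

We build on several known techniques. Lemma 1 adapts an indistinguishability observation of Aghazadeh and Woelfel [2]. Theorem 2 uses the round structure of Jayanti's wake-up bound [14]. Theorem 8 combines the parallel executions of [5] with erasing and rolling forward processes, as in [3]. Theorem 9 is a covering argument [11].

Our algorithm takes the default tag and the two-CAS store from [7], and tag recycling from [2, 4]. Its tree plays the role of a scalable nonzero indicator [12]. The universal construction uses double refreshing [1, 15].

## 2 Preliminaries

There are $n\ge2$ asynchronous processes, which communicate through atomic base objects. Each result specifies which of Read, Write, Swap, and CAS these objects support. Write returns nothing. Our lower bounds allow CAS to return the previous value.

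A *step* consists of local computation, possibly with discrete coin flips, and one operation on a base object. A method call is invoked with its first step and responds with its last, and we add a dummy read to calls without steps. The initial configuration is fixed. Randomized implementations are Las Vegas: linearizability and history independence hold in every execution.

The *weak adaptive adversary* knows all past steps, but cannot act between a coin flip and the operation that follows it. The *expected step complexity* is at most $T$ if, for every such adversary, process $p$, and index $j$, the expected number of steps in $p$'s $j$-th call is at most $T$. By averaging, the bound also holds for adversaries that flip their own coins.

### 2.1 Sequential Specification

An LL/SC object has a value and a set of processes with open links, initially empty. It supports the following operations.

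- LL() returns the value and opens the caller's link.
- SC($v$) stores $v$, closes all links, and returns True if the caller's link is open. Otherwise it only returns False.
- VL() reports whether the caller's link is open.
- CL() closes the caller's link.
- Read() returns the value.

A *linked register* has one writer, whose Write($v$) stores $v$ and closes all links. The other processes may call LL, VL, and CL. This is the single-writer ABA-detecting register of [2] with an LL/SC-style interface.

An LL is *outstanding* until its caller completes an SC, a CL, or a VL that returns False.

### 2.2 History Independence

We use the definitions of [5, 7]. An implementation is *QHI* if the abstract state determines the contents of shared memory whenever no call is pending. It is *state QHI* if this also holds while only read-only calls are pending.

A configuration is *settled* if no call is pending and no LL is outstanding. An LL/SC object or linked register is *QHI-preserving* if its value determines the contents of shared memory in settled configurations. QHI implies this property, so our lower bounds apply to QHI implementations too. None of these definitions restricts private memory.

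## 3 Lower Bounds

### 3.1 Windows

Fix a QHI-preserving LL/SC object or linked register that is wait-free or has finite expected step complexity. Let $u_0$ be its initial value and $M_0$ its initial memory. Every settled configuration with value $u_0$ has memory $M_0$.

We call one process the *writer* and the others *readers*. A *passage* of a reader is an LL followed by a CL. A reader is *linked* if its latest step completed an LL.

A *probe* is a finite solo execution from the initial configuration in which the writer completes LL() and SC($u_0$). For a linked register, it completes Write($u_0$) instead. The *window* of a probe is the set of base objects it accesses.

**Lemma 1.** *Let $W$ be a window, and let $C$ be reached by readers executing passages, with no steps by the writer. If some reader is linked in $C$, then the memory of $C$ differs from $M_0$ on $W$.*

*Proof.* Otherwise the writer can repeat the probe from $C$ with the same coin flips, reaching a configuration $C'$. The original probe ends in a settled configuration with value $u_0$, so it restores every object it accesses. Hence $C$ and $C'$ have the same memory.

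Let the linked reader complete an SC alone from $C$, or a VL in the case of a linked register. This call must return True. The same steps are possible from $C'$, where it must return False. ∎

### 3.2 Worst-Case Step Complexity with CAS

**Theorem 2.** *Consider a QHI-preserving LL/SC object or linked register, possibly randomized, implemented from Read, Write, Swap, and CAS. If CL always finishes within $t$ steps, then every window has size at least $(n-1)/3^t$. In particular, the worst-case step complexity is at least $\log_3 n-O(\log\log n)$.*

*Proof.* Let every reader complete one LL, reaching a configuration $C$, and fix all subsequent coin flips. From $C$, all readers execute CL in rounds. In each round every unfinished reader takes one step, in this order:

1. reads, and CAS steps that would not change the value their object has at the start of the round;
2. the remaining CAS steps;
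3. Write and Swap steps.

In each round, at most one CAS changes any given object. The resulting execution $E$ has at most $t$ rounds. It ends in a settled configuration, and thus with memory $M_0$.

We assign a set of readers to each reader $p$ and each object $x$. Initially $I(p)=\{p\}$ and $I(x)=\emptyset$. A step of $p$ on $x$ makes the following updates simultaneously:

- $I(p)$ becomes $I(p)\cup I(x)$.
- $I(x)$ becomes $I(p)$ after a Write or Swap, and $I(x)\cup I(p)$ after a CAS that changes $x$. Otherwise it is unchanged.

Suppose all sets have size at most $a$ when a round begins. Then object sets have size at most $2a$ throughout the round, and reader sets have size at most $3a$ afterwards. So all final sets have size at most $3^t$.

Suppose $|W|\,3^t<n-1$ for a window $W$. Then some reader $q$ is in none of the final sets $I(x)$ with $x\in W$. Call a reader or object *tainted* while its set contains $q$. A tainted reader stays tainted.

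Delete from the schedule of $E$ each step whose process is tainted before that step. Let $E'$ be the execution of the remaining schedule from $C$. We claim that after corresponding prefixes, untainted readers and objects have the same states in $E$ and $E'$. For the induction step, consider a step of $p$ on $x$.

- If $p$ is tainted, then in $E$ the step either leaves $x$ and $I(x)$ unchanged or taints $x$.
- If neither is tainted, the step is the same in both executions.
- If only $x$ is tainted, then $p$ becomes tainted. Object $x$ stays tainted unless the step is a Write or Swap, which stores the same value in both executions.

Thus $E'$ ends with memory equal to $M_0$ on $W$. But $q$ takes no step in $E'$ and is still linked, contradicting Lemma 1.

Finally, worst-case step complexity $T$ implies $|W|\le2T$, and hence $2T\cdot3^T\ge n-1$. ∎

### 3.3 Expected Step Complexity with CAS

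**Theorem 3.** *Every QHI-preserving LL/SC object or linked register implemented from Read, Write, and CAS has expected step complexity $\Omega(\sqrt{\log\log n/\log\log\log n})$ against the weak adaptive adversary.*

Let the integer $T\ge1$ bound the expected step complexity, and fix a window $W$ with $|W|\le2T$. Define

$$R=2T,\quad k=16R,\quad K=k^2,\quad c=3K,\quad \mu_0=K^R,\quad \mu_{j+1}=\mu_j^{\,c}.$$

We derive a contradiction from $n-1\ge16\mu_{Rk}^6$. This shows that $\log\log n=O(T^2\log T)$, which implies the theorem.

Each reader executes at most one passage. We regard its unused coin flips as part of its local state, although the adversary never inspects them.

A *bundle* consists of readers with given local states, one of which is its *leader*, and a set of *dirty* objects with given values. We also allow the empty bundle. A configuration *realizes* a family of bundles if:

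- it is reachable by readers executing passages, with no steps by the writer;
- the family's members have their given states, and no other reader is in the middle of a passage;
- the family's dirty objects have their given values, and all other objects agree with $M_0$.

A family is *separable* if its bundles have disjoint members and disjoint dirty sets, and every subfamily is realized by some configuration.

We first define an ideal experiment in which bundles are independent. We then show that an adversary usually reproduces it.

#### The ideal experiment

We define distributions $D_0,\dots,D_R$ on bundles. A sample of $D_0$ is one uniformly random reader in its initial state, with fresh coins and no dirty objects.

Suppose $D_r$ is defined and $r<R$. The *step* of a nonempty bundle is its leader's next step. It is *private* if it accesses one of the bundle's dirty objects, and *public* otherwise. A leader that has finished its passage takes a private step with no effect.

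Let $\pi_x$ be the probability under $D_r$ of a public step on $x$. Among the $k$ indices $j$ with $(R-1-r)k<j\le(R-r)k$, choose one for which

$$\sum_{x:\ 1/\mu_{j+1}<\pi_x\le1/\mu_j}\pi_x\ \le\ 1/k.$$

One exists because these intervals are disjoint. Write $\mu=\mu^{(r)}=\mu_j$ and $m=m_r=K\mu$. Call $x$ *hot* if $\pi_x>1/\mu$, and *cold* if $\pi_x\le\mu^{-c}$.

A *batch* consists of $m$ independent samples $g_1,\dots,g_m$ of $D_r$, which take their steps in order. Private steps act on the bundle's own values. Public steps act on a common memory that starts as $M_0$. We then draw $i$ uniformly from $\{1,\dots,m\}$ and select a set $L$ of bundles.

1. If the step of $g_i$ is private, then $L=\{g_i\}$.
2. If it is a public step on a cold object, then $L=\{g_i\}$. That object becomes dirty for $g_i$, with the value it has after the step.
3. Suppose it is a public step on a hot object $x$, whose value before the step is $a$. Consider the public steps on $x$, starting with this one. Take the shortest nonempty prefix after which $x$ has value $a$ or the next public step on $x$ is a Write. If this prefix exists and has length at most $K$, then $L$ consists of the bundles taking its steps.
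4. In all other cases, $L=\emptyset$.

In case 3, deleting the steps of $L$ changes neither the responses of other steps nor the final common memory.

The *output* of the batch is the union of the bundles in $L$ after their steps. If it is nonempty, its leader is that of $g_i$. Let $D_{r+1}$ be the distribution of the output, which has at most $K^{r+1}$ members. Anomalies in the ideal experiment, such as repeated readers, overlapping dirty sets, or responses a program does not expect, are resolved by any fixed rule.

**Lemma 4.** *The probability of the empty bundle under $D_{r+1}$ exceeds that under $D_r$ by at most $5/k$.*

*Proof.* Bundle $g_i$ has distribution $D_r$. With probability at most $1/k$, it takes a public step on an object that is neither hot nor cold.

Call a public step on a hot object *bad* if case 3 would find no suitable prefix for it. A bad step is a Write or a successful CAS. It suffices to show that a batch has at most $4m/k$ bad steps in expectation.

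For hot $x$, call a value $a$ *heavy* if a public CAS on $x$ expecting $a$ has probability at least $\pi_x/k$. There are at most $k$ such values. Given $g_1,\dots,g_{j-1}$, the probability that $g_j$ performs a successful public CAS on a hot object whose current value is not heavy is at most $\sum_x\pi_x/k\le1/k$. These steps contribute at most $m/k$ in expectation.

The other bad steps on $x$ form at most $k+1$ classes: the Writes, and the CAS steps expecting each heavy value. Two bad steps of one class are more than $K$ positions apart among the public steps on $x$. Otherwise the steps from the first up to, but excluding, the second would form a suitable prefix.

There are fewer than $\mu=m/K$ hot objects and at most $m$ steps in total. So these classes together contain at most $(k+1)(\mu+m/K)\le3m/k$ bad steps. ∎

Put $N_r=m_r\cdots m_{R-1}$ and $N_R=1$. The experiment starts with $N_0$ independent samples of $D_0$. Stage $r$, for $0\le r<R$, splits the $N_r$ *level-$r$* bundles into consecutive batches and replaces each batch by its output. The level-$r$ bundles are thus independent samples of $D_r$.

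Since $\mu^{(r+1)}\le(\mu^{(r)})^{1/c}$, the following bounds hold in stage $r$:

$$m+1\le\mu^2,\qquad N_{r+1}\le\mu,\qquad N_r\le\mu^3,\qquad K^R\le\mu,\qquad 2T\le\mu.$$

For a level-$r$ bundle $g$, let $Z(g)$ consist of its dirty objects, together with the object of its step if that step is public and the object is cold.

For a set $J$ of at most $K$ positions in a batch, define $\mathrm{run}(J)$ as follows. The batch's bundles outside $J$ take their steps as above, with those in $J$ absent. Their dirty values are then placed in the common memory. Finally, each of their members in turn runs alone until it finishes its passage or has taken $\mu^6$ further steps.

Stage $r$ has a *collision* if some $Z(g)$ meets $W$, or if some $\mathrm{run}(J)$ accesses $Z(g)$ for a bundle $g$ that lies in $J$ or in a different batch.

**Lemma 5.** *Stage $r$ has a collision with probability at most $1/\mu$.*

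*Proof.* We first show by induction on $r$ that $\Pr[y\in Z(g)]\le2\mu^{-c}$ for each object $y$. The cold step contributes at most $\mu^{-c}$. If $r>0$ and $y$ is dirty for $g$, then $y\in Z(g')$ for some $g'$ in the batch that produced $g$. With $\nu=\mu^{(r-1)}\ge\mu^c$, this has probability at most $\nu^2\cdot2\nu^{-c}\le1/\nu\le\mu^{-c}$.

Each $\mathrm{run}(J)$ accesses at most $mK^R(\mu^6+1)\le\mu^{10}$ objects. It is independent of every bundle in $J$ or in another batch. There are at most $\mu$ batches, $\mu^{2K}$ sets $J$ per batch, and $\mu^3$ bundles. So the collision probability is at most

$$(\mu^{2K+14}+2T\mu^3)\cdot2\mu^{-3K}\le1/\mu.\qquad∎$$

#### The adversary

Adversary $\mathcal A$ draws $N_0$ readers independently and uniformly, and stops if two coincide. It then processes the batches one at a time, stage by stage.

For each batch, it lets the leaders take one step each, draws $i$, and applies cases 1–4 to the steps it has observed. It then lets each member of the batch's bundles outside $L$ finish its passage alone. If one of them has not finished after $\mu^6$ further steps, the adversary stops. We call this a *timeout*.

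All decisions depend only on past steps and the adversary's coins, so $\mathcal A$ is weak adaptive. We couple its execution with the ideal experiment by using the same readers, coins, and indices $i$.

**Lemma 6.** *Suppose the chosen readers are distinct, and there is no collision or timeout before stage $r$. Then $\mathcal A$ reaches a configuration realizing the ideal level-$r$ bundles. They form a separable family, and their dirty sets avoid $W$.*

*Proof.* The initial configuration realizes every subfamily at level 0. We show that processing a batch $B$ preserves realization and separability of the current family. This family consists of the outputs of processed batches and the inputs of the others. Every dirty object of an output lies in $Z(g)$ for one of its inputs $g$, and so is outside $W$.

Absence of collisions for empty and singleton sets $J$ shows that no leader in $B$ steps on $Z(g)$ for any other bundle $g$ of this stage. Hence the leaders' real steps agree with their ideal steps, and dirty sets remain disjoint.

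Deleting the steps of $L$ affects neither the other leaders' responses nor the resulting memory outside the output's dirty set. In cases 1 and 2 this is because no other leader accesses the object. In case 3 it follows from the choice of $L$. The members of $B\setminus L$ therefore perform exactly $\mathrm{run}(L)$, since this run avoids the dirty objects of the output and of all bundles outside $B$.

The same reasoning applies from a configuration realizing any subfamily that contains $B$. If we omit the steps of $L$, it also applies to any subfamily whose intersection with $B$ is $B\setminus L$.

In particular, start from a realization of $B\setminus L$ itself. As there is no timeout, $\mathrm{run}(L)$ ends in a settled configuration, and thus with memory $M_0$. Consequently, each execution described above ends with memory $M_0$, except for the dirty values of the bundles that remain. These executions realize all subfamilies of the new family, and the real execution realizes the whole family. ∎

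Members of a bundle are selected adaptively, so the bound $T$ does not apply directly to their remaining steps. We deal with this by changing the adversary.

**Lemma 7.** *Stage $r$ has a timeout with probability at most $1/\mu$.*

*Proof.* Fix the $N_0$ distinct readers, and let $p$ be one of them. If $p$ belongs to a level-$r$ bundle in the real execution, its *address* is $(d_0,\dots,d_{r-1})\in\{1,\dots,K\}^r$. Here $d_s$ is the rank of $p$'s bundle within the set $L$ of its batch in stage $s$.

Fix an address $d$. Once the leaders of $p$'s batch in stage $s$ have stepped, at most one choice of $i$ gives $p$'s bundle rank $d_s$. Let $\mathcal A'$ make that choice in every stage $s<r$, stop if there is none, and otherwise behave like $\mathcal A$. This adversary is weak adaptive too.

Each outcome in which $p$ has address $d$ is $m_0\cdots m_{r-1}=N_0/N_r$ times as likely under $\mathcal A'$ as under $\mathcal A$. Under $\mathcal A'$, the passage of $p$ takes at most $2T$ expected steps. Thus

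$$\mathbb E_{\mathcal A}\big[\text{steps of }p\cdot\mathbf 1\{p\text{ has address }d\}\big]\le2TN_r/N_0.$$

Summing over $p$ and $d$, the members of level-$r$ bundles take at most $2TN_rK^r\le\mu^5$ steps in expectation. A timeout requires at least $\mu^6$ such steps, so Markov's inequality gives the claim. ∎

*Proof of Theorem 3.* Two chosen readers coincide with probability at most $N_0^2/(n-1)\le1/16$. By Lemma 4, the final ideal bundle is empty with probability at most $5R/k=5/16$. By Lemmas 5 and 7, a collision or timeout occurs with probability at most $2R/\mu_0\le1/16$.

With probability at least $9/16$, none of these events occurs. The final leader $p$ then leads a bundle at every level $r$, at which point it has taken $r$ steps. By Lemma 6, that bundle alone is realized by a configuration that agrees with $M_0$ on $W$. By Lemma 1, $p$ is not linked there. So none of its first $R$ steps completes its LL.

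The identity of $p$ depends only on the chosen readers and the indices $i$. Fix these choices so that the probability remains at least $9/16$. The first LL of a fixed process now takes at least $9R/16>T$ expected steps, a contradiction. ∎

### 3.4 Registers Wider than a Word

**Theorem 8.** *Let $b\ge n$. Consider a deterministic wait-free QHI register with one writer, $n-1$ readers, and at least $2b$ values. If its base objects support Read, Write, and CAS and have at most $b$ states each, then its worst-case step complexity is $\Omega(\log n/\log\log n)$.*

*Proof.* Let $T$ be the step complexity, and suppose $n-1\ge(216T^2)^T$. Then $2(T+1)<b$. Write $\mathrm{can}(v)$ for the quiescent memory with register value $v$.

For $r=0,\dots,T$, we choose two values $v_r^0,v_r^1$, with all chosen values distinct. We also choose a set $P$ of at least $(n-1)/(216T^2)^r$ readers. Each $q\in P$ has a specified local state and *owns* some objects with specified values. No object has two owners.

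We maintain that for every $\sigma\in\{0,1\}$ and $B\subseteq P$, there is an execution $E^\sigma(B)$ with these properties:

- The writer completes writes of $v_0^\sigma,\dots,v_r^\sigma$, the first before any reader starts. Its final state does not depend on $B$.
- Each $q\in B$ has taken $r$ steps of a Read and is in its specified state. No other process has a pending call.
- The memory is $\mathrm{can}(v_r^\sigma)$, except that objects owned by members of $B$ have their specified values.

No $q\in P$ has responded. It would return the same value in $E^0(\{q\})$ and $E^1(\{q\})$, where the permitted values are disjoint. Reaching $r=T$ therefore gives a contradiction.

The case $r=0$ is immediate. For the induction step, let $a=|P|\ge216T^2$.

*Choosing values.* Take two unused values. Their canonical memories differ in at most $T$ objects, because one solo Write transforms one into the other. If at least half the readers are poised to access other objects, keep those readers.

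Otherwise at least $a/(2T)$ readers are poised on a single object. Keep these, and choose instead two unused values whose canonical memories agree on that object. This is possible because more than $b$ values are unused. In either case, call the chosen values $v_{r+1}^0,v_{r+1}^1$.

*Writing them.* Append a solo Write($v_{r+1}^\sigma$) to $E^\sigma(\emptyset)$ for each $\sigma$. Discard the at most $2T$ owners of objects accessed by these two calls. At least $a/(4T)$ readers remain. For any subset $B$ of them, the same steps can be appended to $E^\sigma(B)$. They yield $\mathrm{can}(v_{r+1}^\sigma)$ outside the objects owned by $B$.

*Removing conflicts.* Draw an edge from each reader to the owner of its next object, if that is another remaining reader. A graph of out-degree at most one is 3-colorable, so we can keep an independent set of at least $a/(12T)$ readers. The value each of them would find in its next object now depends on neither $\sigma$ nor $B$.

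*Taking a step.* Call a reader *quiet* if it owns its next object or its step would not change that object. Split the readers into the quiet ones, the others poised to Write, and the others poised to CAS. Keep the largest class, of size $a'\ge a/(36T)$.

If the readers are quiet, let each take its step. This restores the invariant. Otherwise, let $z$ be the number of objects they are poised to access. If $z\ge a'/(6T)$, keep one reader per object, let it step, and make it the owner. At least $a/(216T^2)$ readers remain.

If $z<a'/(6T)$, choose a set $Z$ containing one reader per object. For $B$ disjoint from $Z$, start from the extended execution for $B\cup Z$. In the CAS case, let $Z$ step first and then $B$, whose steps all fail. In the Write case, let $B$ step first and then $Z$, which overwrites their values. In both cases, the readers' new states and the new values of the $z$ objects depend on neither $B$ nor $\sigma$.

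Now let the members of $Z$ finish one after another. For $B=\emptyset$, they access at most $2Tz$ objects over both values of $\sigma$, and they leave canonical memory. Discard $Z$ and the owners of these objects. For every subset $B$ of the rest, the members of $Z$ take the same steps as for $B=\emptyset$, so the invariant holds. At least $a'-3Tz\ge a'/2$ readers remain.

Hence $n-1<(216T^2)^T$, which proves the theorem. ∎

### 3.5 Registers and Swap

**Theorem 9.** *In every deterministic wait-free QHI-preserving linked register implemented from Read, Write, and Swap, the window has at least $n-1$ objects. Conversely, unbounded read/write registers suffice for such an implementation with $O(n)$ steps per Write and $O(1)$ steps for the other methods.*

*Proof.* Let $W$ be the window, and let readers execute repeated passages. A step *restores* $x$ if it is a Write or Swap storing $M_0[x]$ in $x$.

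Starting from the initial configuration $C_0$, we construct configurations $C_j$, readers $p_j$, and objects $x_j$ for $1\le j\le n-1$. Put $W_j=W\setminus\{x_1,\dots,x_j\}$, and let $F_j$ be the set of readers other than $p_1,\dots,p_j$. We require:

1. $C_j$ is reached from $C_{j-1}$ by steps of $F_{j-1}$.
2. In $C_j$, reader $p_j\in F_{j-1}$ is poised to restore $x_j\in W_{j-1}$.
3. In every extension of $C_j$ by $F_{j-1}$, no later step of $p_j$'s current passage restores an object of $W_{j-1}$.

Given $C_{j-1}$, run a reader of $F_{j-1}$ alone until it is linked. Some object of $W_{j-1}$ now differs from $M_0$. Otherwise, one step by each of $p_1,\dots,p_{j-1}$ would contradict Lemma 1.

Let all readers in $F_{j-1}$ finish their passages. Then let $p_{j-1},\dots,p_1$ finish theirs, in this order. The result is settled, so some step has restored an object of $W_{j-1}$. This step is not by any $p_i$ with $i<j$: its first step accesses $x_i\notin W_{j-1}$, and condition 3 covers its later steps.

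Thus some extension of $C_{j-1}$ by $F_{j-1}$ leaves a reader $p_j\in F_{j-1}$ poised to restore an object of $W_{j-1}$. While condition 3 fails, extend the execution by $F_{j-1}$ until $p_j$ is poised at a later such step of the same passage. By wait-freedom this repetition ends, yielding $C_j$ and $x_j$. The objects $x_1,\dots,x_{n-1}$ are distinct, which proves the lower bound.

For the upper bound, use a register $X$, initially $(u_0,0)$. Each reader $i$ has a bit $B[i]$, initially 0, and a register $D[i]$, initially $\bot$.

- The $j$-th Write($v$) first sets $X\gets(v,j)$. For each $i$, it sets $D[i]\gets(v,j)$, reads $B[i]$, and sets $D[i]\gets\bot$ if it read 0. Finally it sets $X\gets(v,0)$.
- A *lookup* by $i$ reads $X$ and then $D[i]$. It returns the pair with the larger number, ignoring $\bot$.
- LL sets $B[i]\gets1$, performs a lookup, saves the number, and returns the value.
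- CL sets $B[i]\gets0$ and then $D[i]\gets\bot$, and forgets the saved number.
- VL returns True if a number is saved and a new lookup returns no larger number. Otherwise it calls CL and returns False.

Linearize each Write at its first step. Once Write $j$ has finished, $D[i]$ holds either $\bot$ or a number at least $j$. So a lookup returns the value of a Write that is the latest one at some point during the lookup, together with either that Write's number or 0. Linearize LL and VL at that point.

Suppose an LL observes Write $e$ and a subsequent VL observes Write $f\ge e$. If $f>e$, then Write $f$ began after $B[i]$ was set. From its update of $D[i]$ until the end of the lookup, nobody clears $D[i]$. Hence the lookup returns $f$, and VL fails.

If $f=e$ and the LL saved $e$, then VL succeeds. If $f=e$ and the LL saved 0, then Write $e$ had finished and its number had disappeared from $X$ and $D[i]$ for good. The second lookup then also returns 0, and VL succeeds.

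Finally, after each pair is stored in $D[i]$, either the writer clears it, or the writer reads $B[i]=1$ and a CL by $i$ clears $D[i]$ before the next settled configuration. So settled memory is determined by the value. ∎

**Theorem 10.** *For $k\ge2$, a counter modulo $k$ with operations Increment and Read has no deterministic wait-free QHI implementation from Read, Write, and Swap, even for two processes.*

*Proof.* Let $V$ be the set of objects on which the $k$ canonical memories do not all agree. A solo Increment by $p$ from the initial configuration must change the memory, since the other process $q$ can then read the new count. It therefore stores to an object of $V$.

By wait-freedom, as in the previous proof, we can reach a configuration in which $p$ is poised to store a value $a$ in some $x\in V$, and in no extension does this call store to $V$ again.

Let $q$ finish any pending call and perform $j$ further increments. Then let $p$ finish. The result is quiescent and has $x=a$. As $j$ varies, the counter takes every value modulo $k$. So all canonical memories have $x=a$, contradicting $x\in V$. ∎

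## 4 Implementation

### 4.1 High-Level Description

As in [7], a value is stored with a tag, and tag 0 is canonical. A store installs a fresh nonzero tag. Departing processes try to reset the tag to 0.

We replace the FADD activity counter by a binary tree of height $\lceil\log n\rceil$ with one leaf per process. Each node $u$ has an indicator $N[u]$. An arriving process ensures that a fresh tag is installed in every indicator above its leaf. A departing process resets an indicator only after reading 0 in both children. A fresh tag invalidates every reset that is based on older readings.

Every internal node $u$ also has an object $X[u]$, which acts as an LL/SC object for the processes below $u$. The root alone gives our LL/SC implementation. Section 6 uses all nodes.

### 4.2 Pseudocode

A tag is 0 or a pair $(p,s)$, where $p$ is a process and $0\le s\le2n$. The shared objects are:

- $X[u]$ for internal $u$, storing a value and a tag;
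- $N[u]$, storing a tag for internal $u$ and a bit for a leaf;
- $A[p]$, storing the tag announced by process $p$.

All tags and bits are initially 0. We treat an internal $N[u]$ as a pair with an empty value field. Only $p$ changes $A[p]$ and its leaf, so each assignment to these takes one CAS. The private variable $d$ is initially $\bot$. The code is for process $p$.

```
Protect(Y):
  x ← Y.Read();  A[p] ← x.tag;  y ← Y.Read()
  return (x, y)

Fresh(Y):                 // separate private state for each Y
  read the next entry of A, in cyclic order
  return a tag (p, s) that differs from
    the entries read in p's last n calls of Fresh(Y), this one included,
    and the tags returned by p's n preceding calls of Fresh(Y)

Reset(Y, S):
  (x, y) ← Protect(Y)
  if x = y and x.tag ≠ 0 and Z.Read() = 0 for each Z in S then
    Y.CAS(x, (x.val, 0))

Enter():
  N[leaf(p)] ← 1
  for each proper ancestor u of leaf(p), bottom-up:
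    repeat twice:  x ← N[u].Read();  N[u].CAS(x, Fresh(N[u]))

Exit():
  d ← ⊥;  N[leaf(p)] ← 0
  for each proper ancestor u of leaf(p), bottom-up:
    Reset(N[u], {N[left(u)], N[right(u)]})
    Reset(X[u], {N[u]})
  A[p] ← 0

Link(u):
  (x, y) ← Protect(X[u])
  if x = y or y.tag = 0 then { d ← y;  return y.val }
  d ← ⊥;  return x.val

Store(u, v):
  if d = ⊥ then return False
  g ← Fresh(X[u])
  ok ← X[u].CAS(d, (v, g))
  if not ok then ok ← X[u].CAS((d.val, 0), (v, g))
  d ← ⊥;  return ok

Check(u):
  return d ≠ ⊥ and X[u].Read().tag ∈ {d.tag, 0}
```

A process is *inside* from the response of Enter until it invokes Exit. It calls Link, Store, and Check only while inside, and only on proper ancestors of its leaf. Store and Check must refer to the node of its latest Link.

The methods of the LL/SC object are as follows.

```
LL():    if not inside then Enter()
         return Link(root)
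SC(v):   if not inside then return False
         ok ← Store(root, v);  Exit();  return ok
VL():    if inside and Check(root) then return True
         CL();  return False
CL():    if inside then Exit()
Read():  return X[root].Read().val
```

## 5 Analysis

### 5.1 Complexity

Enter and Exit take $O(1)$ steps per level. The other helper methods take $O(1)$ steps in total. There are $O(n)$ shared objects and $n(2n+1)+1$ tags.

### 5.2 History Independence

**Lemma 11.** *If every invoked Enter has a completed matching Exit, then all entries of $N$ and $A$, and all tags in $X$, are 0.*

*Proof.* A process below $u$ is *involved with* $u$ from its invocation of Enter until it completes the matching Reset of $N[u]$. For a leaf, involvement ends when the process writes 0. We show by induction on height that $N[u]=0$ whenever no process is involved with $u$. This is clear for leaves.

Suppose nobody is involved with an internal node $u$ at time $t$. If no process below $u$ has invoked Enter, we are done. Otherwise consider the Reset of $N[u]$ that began last before $t$, say at time $t_0$. It finishes by $t$.

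Every Enter invoked below $u$ before $t$ has had its matching Reset of $N[u]$ begin by $t_0$. So throughout $[t_0,t]$, no process below $u$ executes Enter, and none is involved with a child of $u$. Both children are therefore 0, and $N[u]$ can change only to 0. Hence the chosen Reset sets $N[u]$ to 0 unless it has already become 0, and it stays 0 until $t$.

Under the hypothesis of the lemma, apply the same argument to the Reset of $X[u]$ that began last, if there is one. From its beginning onward, nobody is involved with $u$. So $N[u]=0$, no Store accesses $X[u]$, and the tag of $X[u]$ ends as 0. Finally, every Exit ends by clearing the caller's entry of $A$. ∎

### 5.3 Correctness

A successful CAS *installs* the tag of its new pair. We call it a *reset* if that tag is 0.

**Lemma 12.** *Suppose $A[q]=g\ne0$ and object $Y$ has tag $g$ at time $t$. As long as $A[q]$ is unchanged, no later CAS installs $g$ in $Y$.*

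*Proof.* Let $g=(p,s)$. An *attempt* of $p$ on $Y$ is a call of Fresh($Y$) together with the one or two CAS steps that use its result. Each attempt installs its tag at most once.

The first CAS of an attempt expects a pair that $p$ read after its preceding attempt ended. Whether this CAS succeeds or fails, some CAS on $Y$ therefore succeeds between the ends of any two consecutive attempts.

Let the last successful CAS on $Y$ before $t$ belong to $p$'s $i$-th attempt. Then attempt $i+1$ has not ended by $t$. If $g$ is later installed by attempt $j$, the definition of Fresh gives $j\ge i+n+1$. Hence attempts $j-n+1,\dots,j$ all begin after $t$, and one of them reads $A[q]$. If $A[q]$ is unchanged, Fresh cannot return $g$ in attempt $j$. ∎

Lemma 12 has the following consequence, which we use twice.

(∗) *If the CAS of a Reset succeeds, then no other CAS on that object has succeeded since the second read of the Reset's Protect call.*

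Indeed, the last such CAS would have installed the announced tag.

**Lemma 13.** *Once $p$ has processed node $u$ in Enter, $N[u]\ne0$ until $p$ invokes Exit.*

*Proof.* We use induction on height, the leaf case being clear.

Some nonzero tag is installed in $N[u]$ during $p$'s two iterations at $u$. Otherwise both of $p$'s CAS steps fail because of resets. But a reset expects a nonzero tag, so an installation separates any two resets.

By (∗), a reset that succeeds after this installation also reads the children after it. Until $p$ invokes Exit, the child on $p$'s path is nonzero by induction. So no such reset succeeds before then. ∎

**Lemma 14.** *Under the calling rules of Section 4.2, Link($u$), Store($u,\cdot$), Check($u$), and reads of the value of $X[u]$ form a linearizable LL/SC object.*

*Proof.* Only a successful Store changes the value of $X[u]$. We linearize a Store at its last CAS and a Check at its read. If $d=\bot$, we linearize either call at its invocation.

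Suppose a Link sets $d=\bot$. Its two reads differ and the second has a nonzero tag, so a Store succeeded between them. Linearize the Link at its first read. Its link is then closed by the time it responds, so a subsequent Store or Check correctly fails.

Otherwise, linearize the Link by $p$ at its second read, at time $t$. Consider the interval from $t$ until $p$ completes a Store or invokes another Link or Exit. During this interval, $p$ is inside and $A[p]$ is unchanged.

Until a Store on $X[u]$ succeeds, the only possible change to $X[u]$ is from $d$ to $(d.\mathrm{val},0)$.

Every successful Store in the interval installs a tag outside $\{d.\mathrm{tag},0\}$. This is immediate if $d.\mathrm{tag}=0$, and follows from Lemma 12 otherwise. After such a Store, no reset of $X[u]$ succeeds within the interval. By (∗), it would have read $N[u]=0$ after that Store, contradicting Lemma 13.

Hence the tag lies in $\{d.\mathrm{tag},0\}$ exactly when no Store has succeeded since $t$. This proves Check correct, and shows that neither CAS of $p$'s Store succeeds once the link is closed.

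If the link is open and the first CAS fails, then $X[u]=(d.\mathrm{val},0)$. The object keeps this pair while the link stays open. So the second CAS succeeds exactly when the link is still open. ∎

**Theorem 15.** *There is a deterministic, linearizable, QHI-preserving LL/SC object with $O(\log n)$ worst-case step complexity. It uses $O(n)$ CAS objects, each storing at most one value and $2\log n+O(1)$ further bits.*

*Proof.* Apply Lemma 14 at the root. Linearize CL, and SC and VL calls by processes that are not inside, at their invocations. A process exits only in a CL, or after an SC or a failed VL, so its link is closed whenever it is not inside. This gives linearizability.

An idle process is inside exactly when it has an outstanding LL. By Lemma 11, settled memory is therefore determined by the value of $X[\mathrm{root}]$. Section 5.1 gives the complexity bounds. ∎

## 6 A History-Independent Universal Construction

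**Theorem 16.** *Every deterministic type has a deterministic, linearizable, state QHI implementation from $O(n)$ CAS objects with $O(\log n)$ worst-case step complexity. Each CAS object stores a tag, at most one abstract state, and at most $n$ operations or responses with their process identifiers.*

*Proof.* Give each leaf $p$ an object $V[p]$ holding either $\emptyset$ or one request $\{(p,op)\}$. For an internal node $u$ other than the root, the value of $X[u]$ is a set of requests. The root's value is an abstract state together with a table of responses indexed by process. All sets and the table are initially empty.

To *refresh* $u$, a process calls Link($u$), reads the request sets of both children, and computes their union $S$. Below the root, it then calls Store($u,S$).

At the root, it starts from the linked value and deletes the table entries of processes with no request in $S$. In identifier order, it then applies each request in $S$ whose process has no entry, and records the response. It calls Store with the result.

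To *propagate*, a process refreshes each proper ancestor of its leaf twice, bottom-up. A read-only operation reads the root and computes its response locally. Every other operation runs as follows.

```
Enter()
V[p] ← {(p, op)};  propagate
r ← p's entry in the root's table
V[p] ← ∅;          propagate
Exit();  return r
```

This takes $O(\log n)$ steps and obeys the calling rules. By Lemma 14, we may regard each $X[u]$ as an atomic LL/SC object. Successful refreshes of a node then have disjoint intervals from Link to Store.

When $p$ refreshes $u$ twice, some successful refresh both reads the children and stores its result during that time. If both of $p$'s refreshes fail, the one that defeats the second has this property, because its Link follows the Store that defeated the first. All later successful refreshes read the children later still.

Induction over the changes of $V[p]$, and for each change over the height, now gives two facts for each non-root ancestor $u$. First, between consecutive changes of $V[p]$, the entry for $p$ at $u$ changes exactly once, from the old contents of $V[p]$ to the new. Second, it has done so by the time $p$ finishes refreshing $u$.

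Likewise, during one operation of $p$, the successful root refreshes see its request as absent, then present, then absent. The first change occurs by the end of the first propagation. The second occurs after $V[p]$ is cleared and by the end of the second propagation.

Thus the request is applied exactly once, within the operation's interval, and its response is in the table when $p$ reads it. Linearize the operation at the Store that applies it, breaking ties by identifier. Linearize read-only operations at their reads.

When only read-only operations are pending, all request sets and the table are empty. By Lemma 11, all tags, indicators, and announcements are 0. So memory is determined by the abstract state. ∎

The step bound is optimal by Theorem 2, or by [14]. Applying Theorem 16 to the LL/SC type also shows that fully QHI LL/SC has deterministic step complexity $\Theta(\log n)$ when CAS objects may be large.

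## 7 Conclusion

LL/SC and CAS stop being interchangeable at constant cost once history independence is required. For CAS objects of unrestricted size, the largest deterministic price is logarithmic: every type can be implemented in $O(\log n)$ steps, and LL/SC rises from $O(1)$ to $\Theta(\log n)$. Randomization does not restore constant cost against the weak adaptive adversary. With only registers and swap, the price can be linear, and some objects cannot be implemented at all.

Several questions remain. The expected step complexity of QHI-preserving LL/SC from CAS lies between the bound of Theorem 3 and $O(\log n)$. That theorem covers neither oblivious adversaries nor algorithms that also use swap. We have not matched Theorem 8 with word-sized objects. Finally, we do not know whether many LL/SC objects can share space as in [7] while using only CAS and $O(\log n)$ steps.

## References

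[1] Y. Afek, D. Dauber, and D. Touitou. Wait-free made fast. STOC 1995.

[2] Z. Aghazadeh and P. Woelfel. On the time and space complexity of ABA prevention and detection. PODC 2015. arXiv:1507.02722.

[3] J. H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing*, 2002.

[4] J. H. Anderson and M. Moir. Universal constructions for multi-object operations. PODC 1995.

[5] H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, and N. Schiller. History-independent concurrent objects. PODC 2024. arXiv:2403.14445.

[6] H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, and N. Schiller. History-independent concurrent hash tables. STOC 2025. arXiv:2503.21016.

[7] D. Bencivenga, H. Habashi, and P. Woelfel. Efficient randomized LL/SC that preserves history independence. DISC 2026. arXiv:2608.12946.

[8] D. Bencivenga and P. Woelfel. Making history-independence-preserving LL/SC swappable. arXiv:2611.33067, 2026.

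[9] G. E. Blelloch and Y. Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. DISC 2020. arXiv:1911.09671.

[10] N. Buchbinder and E. Petrank. Lower and upper bounds on obtaining history independence. CRYPTO 2003.

[11] J. E. Burns and N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation*, 1993.

[12] F. Ellen, Y. Lev, V. Luchangco, and M. Moir. SNZI: Scalable nonzero indicators. PODC 2007.

[13] M. Herlihy. Wait-free synchronization. *ACM TOPLAS*, 1991.

[14] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. PODC 1998.

[15] P. Jayanti. f-arrays: Implementation and applications. PODC 2002.

[16] P. Jayanti and S. Petrovic. Efficient and practical constructions of LL/SC variables. PODC 2003.

[17] D. Micciancio. Oblivious data structures: Applications to cryptography. STOC 1997.

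[18] M. Naor and V. Teague. Anti-persistence: History independent data structures. STOC 2001.
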